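\documentclass{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\Real{\mathbb{R}}
\def\Ecal{\mathcal{E}}
\def\Pcal{\mathcal{P}}
\def\Dcal{\mathcal{D}}
\def\Xcal{\mathcal{X}}
\def\Bcal{\mathcal{B}}
\def\Ccal{\mathcal{C}}
\def\Rcal{\mathcal{R}}
\def\eb{\mathbf{e}}
\def\defin{\triangleq}

\title{Minimax regret for non-additive long-term constraints:\\ an area law for general convex penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study 1-lookahead online optimization with a convex penalty on the average constraint residual. Known bounds on the regret against the offline optimum depend on the largest deviation $M$ of the optimum's cumulative residual from a linear schedule, and their rates distinguish only smooth from non-smooth penalties. We determine the minimax regret for every Lipschitz convex penalty, up to a factor polynomial in $\log T$ and the number of constraints. For residuals of unit size, and apart from a term of order $M/T$, it is the largest $h$ with $h^2\le(M/T)\,\alpha(h)$. Here $\alpha(h)$ is the largest \emph{area of a triangle} inside an $h$-subdifferential of the penalty. Every exponent between $1/2$ and $1$ occurs. For instance, the distance to a ball has minimax regret $\Theta((M/T)^{2/3})$. Areas appear because of a product law, which we prove with absolute constants: any one constraint can be met very accurately, but the tolerances on any two must multiply to order $MT$.
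\end{abstract}

\section{Introduction}

Many allocation tasks take the form of a game with $T$ rounds. In each round the player sees a menu of actions, picks one, collects a reward and consumes resources. Consumption is judged only at the end, through a convex penalty $\Ecal$ on the average difference between consumption and target. Performance is measured by the \emph{dynamic regret}, the per-round gap to the best sequence of actions in hindsight.

\citet{JHCA} introduced this model for display advertising and analyzed it with no stochastic assumption. They identified the relevant measure of difficulty of an instance, namely the largest deviation $M$ of the optimum's cumulative residual from a straight line. Their dual subgradient method has regret of order $M/\sqrt T$ in general, and the same proof gives $\sqrt{M/T}$ if the step size is tuned to $M$. For a smooth penalty the bound becomes $M\log(T)/T$.

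The penalty is chosen by the designer of the system, so it is natural to ask what each choice costs. Is every kink as expensive as the kink of a norm? If one contract is weighted a hundred times more than another, must the regret grow a hundredfold? More generally, \emph{which property of $\Ecal$ determines the best achievable regret?}

Related work has mostly varied the input model or the benchmark. For stochastic inputs, \citet{AD} obtain the rate $1/\sqrt T$, and \citet{Ma} obtain logarithmic cumulative regret under regularity conditions on the distribution. For adversarial inputs, \citet{Liak} use comparators that are feasible over windows, \citet{Stradi} use a spending plan, and \citet{B25} use the earth mover's distance to a paced schedule. None of these three guarantees is faster than $1/\sqrt T$. Closest to us, \citet{B26} compete with $F$ given experts whose cumulative spending stays within $M$ of a known schedule. With 1-lookahead they get the optimal rate $M\sqrt{\log F}/T$. To cover all action sequences, however, one needs $\log F$ at least of order $T$. We know of no work that characterizes the dependence on the penalty.

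Our answer draws on a different line of research. In the balancing game of \citet{Spencer}, an adversary offers vectors and the player chooses their signs. \citet{KS} showed that the planar game converges to motion by curvature, under which a convex curve disappears in a time proportional to the area it encloses \citep{GH}. \citet{GK} express the asymptotic value of the game, for any norm, through a curvature flow. Our lower bound embeds this game, and the role of area in it comes from those works. The upper bound must deal with features that the game lacks: arbitrary convex menus, rewards, a penalty that is not homogeneous, and an optimum whose price and average residual are unknown.

\paragraph{Contributions.} We characterize the minimax regret of every Lipschitz convex penalty by a fixed-point equation involving the areas of triangles in its approximate subdifferentials (Theorem~\ref{thm:main}). With $m$ constraints, the bounds always match within a factor $O(m^3\log^2T)$. They match within a constant when these areas scale as $h^\nu$ with $\nu<1$ (Corollary~\ref{cor:power}). The algorithm is deterministic and knows neither $M$ nor $T$. Both introductory questions have negative answers. The distance to a ball admits the rate $(M/T)^{2/3}$, and two weights $r_1,r_2$ enter the leading term only through $\sqrt{r_1r_2}$. We also determine, up to absolute constants, which vectors of per-constraint tolerances can be met online (Theorem~\ref{thm:product}).

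\section{Problem statement}

In round $t$ the player receives $(\Xcal_t,f_t,\mathbf A_t,\mathbf b_t)$ and then chooses $\hat x_t\in\Xcal_t$. The \emph{residual} of an action is $\eb_t(x)\defin\mathbf A_tx-\mathbf b_t\in\Real^m$. The objective is
\[
\Pcal(x_1,\dots,x_T)\defin\frac1T\sum_{t=1}^Tf_t(x_t)-\Ecal(\bar\eb),\qquad \bar\eb\defin\frac1T\sum_{t=1}^T\eb_t(x_t).
\]
Its maximum is $\Pcal^\star$, and the regret is $\Pcal^\star-\Pcal(\hat x)$. We write $\|\cdot\|$ for the Euclidean norm, and $c,C,C'$ for positive absolute constants. We assume the following.

\smallskip
\textbf{(A1)} The penalty $\Ecal:\Real^m\to\Real$ is convex and Lipschitz. It is not affine (otherwise greedy play is optimal).

\textbf{(A2)} Each $\Xcal_t$ is nonempty, compact and convex, and $f_t:\Xcal_t\to\Real$ is concave and upper semicontinuous.

\textbf{(A3)} All residuals lie in a closed ball $\Bcal$ of diameter $G$, known to the player.
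\smallskip

This is the setting of Algorithm~1 of \citet{JHCA}, whose bound on dual gradients gives (A3) up to a factor $2$. A sequence is \emph{$M$-paced} if
\[
\Big\|\sum_{s=1}^t\big(\eb_s(x_s)-\bar\eb\big)\Big\|\le M\qquad\text{for all }t\le T.
\]
For an optimal sequence, the least such $M$ is their quantity $M_{\eb}$. The \emph{minimax regret} is
\[
\Rcal_T(M)\defin\sup_{\Bcal}\ \inf_{\text{player}}\ \sup_{\text{instance}}\ \mathbb E\big[\Pcal^\star-\Pcal(\hat x)\big].
\]
Here $\Bcal$ has diameter $G$, the player may randomize, and the instance is fixed in advance and has an $M$-paced optimum.

Let $\Ecal^*$ be the Fenchel conjugate of $\Ecal$, and let $\Lambda$ be its domain, which is bounded. Define
\[
\Delta(z,\lambda)\defin\Ecal(z)+\Ecal^*(\lambda)-\lambda^\top z\ge0,\qquad
\partial_h\Ecal(z)\defin\{\lambda:\Delta(z,\lambda)\le h\}.
\]
Our aim is to show that $\Rcal_T(M)$ behaves like
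\begin{equation}\label{eq:informal}
\rho\Big(\frac{GM}T\Big)+\frac{RM}T .
\end{equation}
The first term is defined by
\[
\alpha(h)\defin\sup_{z\in\Real^m}\ \sup_{\lambda_1,\lambda_2,\lambda_3\in\partial_h\Ecal(z)}\operatorname{area}(\lambda_1,\lambda_2,\lambda_3),
\qquad
\rho(s)\defin\sup\{h\ge0:h^2\le s\,\alpha(h)\}.
\]
It is the cost of steering the residual, and it is incurred even by a player who knows the optimal price. The second term is the cost of not knowing that price. It involves
\[
R\defin\sup\{\|\lambda-\lambda'\|:\lambda\in\partial\Ecal(z),\ \lambda'\in\partial\Ecal(z'),\ \|z-z'\|\le G\},
\]
which is positive and at most twice the Lipschitz constant.

\section{Analysis}

We first set up the duality and the lower bound, and then build the algorithm. All proofs are in Section~\ref{sec:proofs}.

\subsection{Prices and reduced costs}

Let $\mu_0$ be a subgradient of $\Ecal$ at the center of $\Bcal$. Subtracting $\mu_0^\top z$ from $\Ecal(z)$ and $\mu_0^\top\eb_t(x)$ from $f_t(x)$ leaves $\Pcal$, $\alpha$ and $R$ unchanged. For the upper bound we may therefore assume $\mu_0=0$. Subgradients at points within $kG$ of the center then have norm at most $kR$, for $k=1,2,3$.

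For a \emph{price} $\lambda\in\Real^m$, put
\[
\phi_t(\lambda)\defin\max_{x\in\Xcal_t}\big[f_t(x)-\lambda^\top\eb_t(x)\big],\qquad
\ell_t(x,\lambda)\defin\phi_t(\lambda)-f_t(x)+\lambda^\top\eb_t(x)\ge0 .
\]
The \emph{reduced cost} $\ell_t(x,\lambda)$ is $G$-Lipschitz in $\lambda$. An action with zero reduced cost is a \emph{best response} to $\lambda$. With $\Dcal(\lambda)\defin\frac1T\sum_t\phi_t(\lambda)+\Ecal^*(\lambda)$, every sequence $x$ and every $\lambda\in\Lambda$ satisfy
\begin{equation}\label{eq:gap}
T\big(\Dcal(\lambda)-\Pcal(x)\big)=\sum_{t=1}^T\ell_t(x_t,\lambda)+T\Delta(\bar\eb,\lambda).
\end{equation}
Hence $\Dcal(\lambda)\ge\Pcal^\star$, and by Fenchel duality equality holds at some $\lambda^\star$. If $x^\star$ is optimal and has average residual $z^\star$, then all $\ell_t(x_t^\star,\lambda^\star)$ and $\Delta(z^\star,\lambda^\star)$ vanish.

\subsection{Why areas appear}

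A large triangle of approximate subgradients forces the penalty to grow outside a rectangle of small area.

\begin{lemma}\label{lem:geometry}
Let $H>0$, and suppose that some $\partial_H\Ecal(z)$ contains a triangle of area $\alpha_0>0$. Then there are $z_0$, $\lambda_0\in\partial\Ecal(z_0)$, orthonormal vectors $u_1,u_2$, and $0<a_1\le a_2$ with $a_1a_2\le21H^2/\alpha_0$, such that
\[
\Delta(z_0+\xi_1u_1+\xi_2u_2,\lambda_0)\ge H/4\qquad\text{whenever }|\xi_1|>a_1\text{ or }|\xi_2|>a_2 .
\]
Moreover, every penalty satisfies
\begin{equation}\label{eq:growth}
\sqrt k\,\rho(s)\le\rho(ks)\le16k\,\rho(s)\qquad(s>0,\ k\ge1).
\end{equation}
\end{lemma}

An adversary can push the player out of any such rectangle, however elongated it is.

\begin{lemma}\label{lem:adversary}
Let $G\le M\le GT/6$, let $z_0,\lambda_0\in\Real^m$, and let $u_1,u_2$ be orthonormal. Let $0<a_1\le a_2$ satisfy $a_1<M$ or $a_1a_2<GMT/120$. For every deterministic player there is an instance, with $\Bcal$ centered at $z_0$ and $f_t=\lambda_0^\top\eb_t$, such that:
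\begin{enumerate}
\item[(i)] some $M$-paced sequence has average residual $z_0$;
\item[(ii)] $\sum_t(\eb_t(\hat x_t)-z_0)=\xi_1u_1+\xi_2u_2$ with $|\xi_1|>a_1$ or $|\xi_2|>a_2$.
\end{enumerate}
\end{lemma}

\subsection{Favoring one direction}

Conversely, the player can keep the cumulative error of order $a$ along one direction, at the price of an error of order $a+GMT/a$ in the others. Fix a unit vector $u$, $M\ge G$ and $a\ge40M$, and define
\[
V_t(q)\defin\cosh(u^\top q/a)+e^{-\gamma t}\cosh(\|q\|/a),\qquad\gamma\defin16GM/a^2 .
\]
Hyperbolic cosine potentials are classical in balancing games \citep{Spencer}. We discount only the second term, so that the level sets move like the translating solution of motion by curvature. The function $V_t$ is smooth and convex, $\log V_t$ is $1/a$-Lipschitz, and
\begin{equation}\label{eq:level}
|u^\top q|\le a\log(2V_t(q)),\qquad\|q\|\le a\log(2V_t(q))+16GMt/a .
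\end{equation}

\begin{lemma}\label{lem:potential}
Suppose that $V_t(q)\ge4$, that $p$ and $p'$ are within $4M$ of $q$, and that $\|p-p'\|\le G$. Then, for some $\theta\in[0.85,1.15]$,
\[
V_t(p)-V_{t-1}(p')\le\theta\,\nabla V_t(q)^\top(p-p').
\]
\end{lemma}

Below, $q$ is the player's cumulative error, while $p'$ and $p$ are successive differences between that error and the error of an unknown comparator. The lemma has no second-order remainder. The curvature of the undiscounted term only changes the positive factor $\theta$.

\subsection{Estimating the optimal price and average residual}

We keep all pairs $(z,\lambda)$ that could still be $(z^\star,\lambda^\star)$. For actions $y=(y_1,\dots,y_s)$, let
\[
\Gamma_s(y,z,\lambda)\defin\sum_{i=1}^s\big[\phi_i(\lambda)-f_i(y_i)\big]+s\Ecal(z)+s\Ecal^*(\lambda).
\]
Call $y$ a \emph{witness} for $(z,\lambda)$ at time $s$ if
\[
\Gamma_s(y,z,\lambda)\le RM\qquad\text{and}\qquad\max_{r\le s}\Big\|\sum_{i=1}^r(\eb_i(y_i)-z)\Big\|\le M .
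\]
Let $\Ccal_t$ be the set of pairs with $z\in\Bcal$ and $\|\lambda\|\le R$ that have a witness at every time $s\le t$. The player knows $\Ccal_t$ before acting in round $t$.

\begin{lemma}\label{lem:witness}
The sets $\Ccal_t$ are compact, convex and decreasing. If $(z,\lambda),(z',\lambda')\in\Ccal_s$ and $y$ is a witness for $(z,\lambda)$ at time $s$, then
\begin{equation}\label{eq:cross}
\sum_{i=1}^s\ell_i(y_i,\lambda')+s\Delta(z,\lambda')\le4RM .
\end{equation}
\end{lemma}

We need to follow these sets with few changes and also with bounded total movement. To do so we combine centroid cuts with the Steiner point, which \citet{Bubeck} used to chase nested convex bodies.

\begin{lemma}\label{lem:tracker}
Let $S_1\supseteq S_2\supseteq\cdots$ be nonempty compact convex subsets of a Euclidean space of dimension $d$, revealed one at a time, with $\operatorname{diam}S_1\le1$. For any $n\ge2$, one can choose online points of $(1-\frac1n)S_t+\frac1nS_1$ that change at most $7d\log(en)$ times and have total movement at most $15d^2$.
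\end{lemma}

\subsection{The algorithm}

Time is divided into blocks $\{n,\dots,2n-1\}$ with $n=2,4,8,\dots$. Let $C_0$ be a sufficiently large absolute constant. At the start of a block, let $\bar z$ be the average of the estimates $z_t$ over $n/2\le t<n$, and set
\begin{equation}\label{eq:h}
h\defin\rho\Big(\frac{C_0GM}n\Big)+\frac{C_0mRM\log(en)}n,\qquad
U\defin\{\mu\in\partial_h\Ecal(\bar z):\|\mu\|\le3R\}.
\end{equation}
Let $L$ be the diameter of the compact convex set $U$, and let $u$ be the direction of a longest chord. We have $L>0$, because $U$ contains a subgradient at $\bar z$ and the beginning of the segment from it to any other point of $\Lambda$. Set
\begin{equation}\label{eq:wa}
w\defin\min\Big\{L,\frac{4h^2n}{C_0GML}\Big\},\qquad a\defin\max\Big\{40M,\sqrt{wGMn/L}\Big\}.
\end{equation}
Writing $\lambda_\perp$ for the component of $\lambda$ orthogonal to $u$, we measure pairs in the Euclidean norm
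\begin{equation}\label{eq:norm}
|(z,\lambda)|^2\defin\frac13\Big(\frac{\|z\|^2}{G^2}+\frac{(u^\top\lambda)^2}{L^2}+\frac{\|\lambda_\perp\|^2}{w^2}\Big).
\end{equation}

Algorithm~\ref{alg} adds to the estimated price the gradient of a high power of $V$. This correction grows exponentially with the error, as prices do in online load balancing \citep{Aspnes}. The corrected price is allowed to leave $\Lambda$.

\begin{algorithm}[t]
\caption{One run, with a guess $M\ge G$}\label{alg}
\begin{algorithmic}
\STATE In every round, first receive the data and form $\Ccal_t$. If it is empty, stop before playing.
\STATE Choose $(z_1,\lambda_1)\in\Ccal_1$ and play a best response to $\lambda_1$.
\FOR{$n=2,4,8,\dots$}
\STATE Compute $h,L,u,w,a$ from (\ref{eq:h})--(\ref{eq:wa}) and set $Q=0$.
\STATE Start the rule of Lemma~\ref{lem:tracker} on $\Ccal_n\supseteq\Ccal_{n+1}\supseteq\cdots$ in the norm (\ref{eq:norm}).
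\FOR{$t=n$ {\bfseries to} $2n-1$}
\STATE Obtain $(z_t,\lambda_t)$ from the rule, and let $k_t$ be its number of changes so far.
\STATE Let $\Phi_t(q)=\frac{RM}n\,e^{-k_t}\big(V_{t-n+1}(q)/4\big)^{a/(4M)}$.
\STATE Play a best response $\hat x_t$ to $\lambda_t+\nabla\Phi_t(Q)$ if $V_{t-n+1}(Q)\ge4$, and to $\lambda_t$ otherwise.
\STATE Update $Q\leftarrow Q+\eb_t(\hat x_t)-z_t$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:block}
Consider a block, possibly incomplete, whose last played round is $t'$. Let $Q$ be its final error. For every $(z^\circ,\lambda^\circ)\in\Ccal_{t'}$,
\[
\sum_{t=n}^{t'}\ell_t(\hat x_t,\lambda^\circ)\le Cm^2nh
\qquad\text{and}\qquad
\Delta\big(\bar z+2Q/n,\lambda^\circ\big)\le h .
\]
\end{lemma}

The second inequality charges the error of a block to the $n/2$ rounds that precede it. For this reason one direction $u$ serves the whole block, even though $z_t$ changes.

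\subsection{Main results and discussion}

The full algorithm starts a run with the guess $G$. Whenever a run stops, it discards the past, multiplies the guess by $4$, and starts a new run from the current round.

\begin{theorem}\label{thm:main}
Assume \textbf{(A1)--(A3)}, and let $M\ge G$.
\begin{enumerate}
\item[(a)] For every $T$ and every instance with an $M$-paced optimum, the full algorithm satisfies
\[
\Pcal^\star-\Pcal(\hat x)\le\frac{Cm^2}T\sum_{0\le j\le\log_2T}2^j\rho\Big(\frac{GM}{2^j}\Big)+Cm^3\log^2(eT)\,\frac{RM}T .
\]
\item[(b)] If $M\le GT/6$, then
\[
c\Big[\rho\Big(\frac{GM}T\Big)+\frac{RM}T\Big]\le\Rcal_T(M)\le Cm^2\log(eT)\,\rho\Big(\frac{GM}T\Big)+Cm^3\log^2(eT)\,\frac{RM}T .
\]
\end{enumerate}
\end{theorem}

When $\alpha$ follows a power law with exponent below $1$, the sum in (a) is geometric and the logarithms disappear.

\begin{corollary}\label{cor:power}
Fix $\Ecal$, $G$ and $\varepsilon>0$. Suppose that $\alpha(h)=\Theta(h^\nu)$ as $h\to0$, where $0\le\nu<1$. Then, as $T\to\infty$ and uniformly over $G\le M\le GT^{1-\varepsilon}$,
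\[
\Rcal_T(M)=\Theta\big((GM/T)^{1/(2-\nu)}\big).
\]
\end{corollary}

The underlying trade-off can be stated with no loss in $m$ or $T$. Consider instances with zero rewards and $\Bcal$ centered at $0$, in which some $M$-paced sequence has average residual $0$. Call tolerances $0<\tau_1\le\dots\le\tau_m$ \emph{achievable} if a deterministic player can ensure $|\sum_t\eb_t(\hat x_t)_i|\le\tau_i$ for all $i$ on all such instances.

\begin{theorem}\label{thm:product}
Let $m\ge2$ and $G\le M\le GT/6$. Achievable tolerances satisfy $\tau_1\ge M$ and $\tau_1\tau_2\ge GMT/120$. Conversely, tolerances with $\tau_1\ge240M$ and $\tau_1\tau_2\ge192\,GMT$ are achievable.
\end{theorem}

Theorem~\ref{thm:product} gives an informal reading of (\ref{eq:informal}). If $\partial_h\Ecal(z)$ has length $L$ and width $w$, then errors $\tau_1$ along it and $\tau_2$ across it cost about $(L\tau_1+w\tau_2)/T$. Subject to $\tau_1\tau_2\approx GMT$, the least cost is about $\sqrt{LwGM/T}$. Equating this with $h$ gives the definition of $\rho$.

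\textbf{Examples of penalties:} Table~\ref{tab} lists several cases. For two linear overspend penalties the leading term is $\sqrt{r_1r_2GM/T}$, whereas the tuned bound of \citet{JHCA} is $\max(r_1,r_2)\sqrt{GM/T}$. For the distance to a ball and bounded $M$, the cumulative regret is $\Theta(T^{1/3})$, whereas their bound is $O(\sqrt T)$. The last row realizes every exponent in $[1/2,1)$, and shows that only the two least smooth coordinates matter. If $\alpha(h)=O(h)$, Theorem~\ref{thm:main} gives $M/T$ up to logarithms. This covers smooth penalties, and also penalties that depend on a single linear form, for which $\alpha=0$.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
$\Ecal(z)$ & order of $\alpha(h)$, $h\le1$ & order of $\Rcal_T(M)$\\\hline
$\max_{\lambda\in\Lambda}\lambda^\top z$ & $\alpha_\Lambda$ & $\sqrt{\alpha_\Lambda GM/T}$\\
$\sum_ir_i[z_i]_+$, all $r_i>0$ & $(\sum_{i<j}r_i^2r_j^2)^{1/2}$ & $(\sum_{i<j}r_i^2r_j^2)^{1/4}\sqrt{GM/T}$\\
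$[\|z\|-1]_+$ & $\sqrt h$ & $(GM/T)^{2/3}$\\
$\sum_i\mathcal H_{p_i}(z_i)$ & $h^{2-1/p_1-1/p_2}$ & $(GM/T)^{p_1p_2/(p_1+p_2)}$
\end{tabular}
\caption{Rates for fixed $m\ge2$ in the regime of Corollary~\ref{cor:power}. In the first row, $\Lambda$ is compact and convex, and its largest triangle has area $\alpha_\Lambda>0$. In the last row, $1\le p_1\le\dots\le p_m\le2$ and $p_1<2$. The function $\mathcal H_p(t)$ equals $|t|^p/p$ for $|t|\le1$ and $|t|-1+1/p$ otherwise. See Lemma~\ref{lem:table}.}\label{tab}
\end{table}

\textbf{Role of optimality:} The analysis of \citet{JHCA} uses only the pacing of the comparator. We also use its optimality, which makes it a best response to one fixed price in all rounds.

\textbf{Limitations:} We assume that $\mathbf A_t$ is seen before acting. The algorithm stores the history and computes barycenters of convex sets, and we make no claim about its running time. We do not know the best powers of $m$ and $\log T$. For smooth penalties, our general bound has one more logarithm than that of \citet{JHCA}.

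\section{Appendix: Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:geometry}}

We touch $\Ecal$ from below by a paraboloid, a standard device in Monge--Amp\`ere theory. We use the Hahn--Banach theorem in the following form: an affine minorant of a finite convex function on an affine subspace extends to an affine minorant on $\Real^m$.

Let $\bar\lambda$ be the centroid of the triangle, and let $\Pi$ be the two-dimensional linear subspace parallel to it. The triangle contains an ellipse centered at $\bar\lambda$ of area $\pi r^2$, where $r^2=\alpha_0/(3\sqrt3)$. Write the support function of the centered ellipse as $r|v|$ for $v\in\Pi$. Then $|\cdot|$ is a Euclidean norm on $\Pi$ whose unit ball and dual unit ball both have area $\pi$. The ellipse lies in $\partial_H\Ecal(z)$, so
\[
g(v)\defin\Ecal(z+v)-\Ecal(z)-\bar\lambda^\top v\ge r|v|-H\qquad(v\in\Pi).
\]
Put $b=2H/r$ and $\kappa=r^2/(8H)$. Let $v_0$ minimize $g(v)-\kappa|v|^2/2$ over $|v|\le2b$. Comparison with $v=0$ gives $r|v_0|-H\le g(v_0)\le\kappa(2b)^2/2=H$, so $|v_0|\le b$.

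Set $z_0=z+v_0$. By minimality there is a linear form $l$ on $\Pi$ with $\Ecal(z_0+v)\ge\Ecal(z_0)+l(v)+\kappa|v|^2/2$ for $|v|\le b$. By convexity, $\Ecal(z_0)+l(v)$ is a minorant on all of $\Pi$, so $l$ extends to some $\lambda_0\in\partial\Ecal(z_0)$. Using convexity along rays, we get for $v\in\Pi$
\begin{equation}\label{eq:huber}
\Delta(z_0+v,\lambda_0)\ge\tfrac\kappa2\,|v|\min\{|v|,b\}.
\end{equation}
Outside the ellipse $\{|v|\le b\}$ this is at least $\kappa b^2/2=H/4$. Take $u_1,u_2$ along the axes of this ellipse, and let $a_1\le a_2$ be its semi-axes. Then $a_1a_2=b^2=12\sqrt3H^2/\alpha_0\le21H^2/\alpha_0$, which proves the first claim.

Now let $h\le H/16$, so that $\sqrt{2\kappa h}\le\kappa b/2$. By (\ref{eq:huber}), every $\mu\in\Pi$ of dual norm at most $\sqrt{2\kappa h}$ satisfies $\Delta(z_0+v,\lambda_0)\ge\mu^\top v-h$ on $\Pi$. By extension, $\mu$ is the orthogonal projection of a point of $\partial_h\Ecal(z_0)-\lambda_0$. These $\mu$ fill an ellipse that contains a triangle of area $\frac{3\sqrt3}4\cdot2\kappa h=\alpha_0h/(16H)$. Projections do not increase areas, and therefore
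\[
\alpha(h)\ge\alpha(H)\,h/(16H)\qquad(0<h\le H/16).
\]
If $H^2\le ks\,\alpha(H)$, it follows that $h=H/(16k)$ satisfies $h^2\le s\,\alpha(h)$. This is the upper bound in (\ref{eq:growth}). The lower bound holds because $\alpha$ is nondecreasing.\qed

\subsection{Proof of Lemma~\ref{lem:adversary}}

Let $k=\lceil2M/G\rceil\le3M/G$. There is room for $n=\lfloor T/(2k)\rfloor\ge GT/(12M)$ phases of $2k$ rounds. In each phase the adversary picks $v\in\operatorname{span}(u_1,u_2)$ with $\|v\|\le M$.

In the first $k$ rounds of the phase, $\Xcal_t=[-1,1]$ and $\eb_t(x)=z_0+xv/k$. Let $\theta$ be the player's average action in these rounds, and choose $\sigma\in[-1,1]$ with $|\theta-\sigma|=1$. In the last $k$ rounds there is a single action, with residual $z_0-\sigma v/k$. Rounds outside the phases have the single residual $z_0$.

All residuals are within $G/2$ of $z_0$. Playing $\sigma$ in each phase gives (i). The player's cumulative error, with coordinates $\xi=(\xi_1,\xi_2)$, changes by $\pm v$ over a phase.

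If $a_1<M$, one phase with $v=Mu_1$ gives (ii). Otherwise, the adversary starts a new phase as long as $|\xi_1|\le a_1$ and $|\xi_2|\le a_2$, and uses
\[
v=\frac M{\sqrt5}\Big(u_1-\frac{2\xi_1\operatorname{sign}(\xi_2)}{a_1}\,u_2\Big),\qquad\operatorname{sign}(0)=1 .
\]
This vector is orthogonal to a subgradient of $\xi_1^2/a_1+|\xi_2|$. That function therefore increases by at least $M^2/(5a_1)$ for either sign. It is at most $2a_2$ on the rectangle. If $\xi$ were still in the rectangle after $n$ phases, we would have $a_1a_2\ge nM^2/10\ge GMT/120$, a contradiction.\qed

\subsection{Proof of Lemma~\ref{lem:potential}}

Put $\epsilon=4M/a\le0.1$, so that $\gamma=4\epsilon G/a$. Let $\xi=u^\top q/a$, $\xi'=u^\top p/a$ and $b=e^{-\gamma t}\cosh(\|q\|/a)$. Let $g(y)$ be the gradient of $\cosh\|y\|$. Both $\|g(y)\|$ and the operator norm of its derivative are at most $\cosh\|y\|$. We have
\[
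a\nabla V_t(q)=\sinh(\xi)\,u+e^{-\gamma t}g(q/a),
\]
and similarly at $p$. The mean value inequality gives
\[
|\sinh\xi'-\sinh\xi|\le\epsilon e^\epsilon\cosh\xi,\qquad e^{-\gamma t}\|g(p/a)-g(q/a)\|\le\epsilon e^\epsilon b .
\]
We claim that, for some $\theta\in[0.85,1.15]$,
\begin{equation}\label{eq:parallel}
a\|\nabla V_t(p)-\theta\nabla V_t(q)\|\le3\epsilon b .
\end{equation}
If $|\xi|\ge1$, take $\theta=\sinh\xi'/\sinh\xi$. Then $|\theta-1|\le\epsilon e^\epsilon\coth1\le1.5\epsilon$. The $\sinh$ terms cancel, and what remains is at most $\epsilon e^\epsilon b+1.5\epsilon b$. If $|\xi|<1$, then $V_t(q)\ge4$ implies $\cosh\xi\le b$, and $\theta=1$ gives the bound $2\epsilon e^\epsilon b$. This proves (\ref{eq:parallel}).

By convexity and (\ref{eq:parallel}),
\[
V_t(p)-V_t(p')\le\nabla V_t(p)^\top(p-p')\le\theta\nabla V_t(q)^\top(p-p')+3\epsilon bG/a .
\]
The discount absorbs the last term, since $V_{t-1}(p')-V_t(p')\ge\gamma e^{-\epsilon}b\ge3\epsilon bG/a$.\qed

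\subsection{Proof of Lemma~\ref{lem:witness}}

The conditions defining a witness are jointly convex and closed in $(y,z,\lambda)$, and these variables range over a compact convex set. Projecting and intersecting over $s$ gives the first claim.

By the definitions,
\begin{equation}\label{eq:Gamma}
\Gamma_s(y,z,\lambda)=\sum_{i=1}^s\ell_i(y_i,\lambda)+s\Delta(z,\lambda)-\lambda^\top\sum_{i=1}^s(\eb_i(y_i)-z).
\end{equation}
Let $y'$ be a witness for $(z',\lambda')$ at time $s$. The function $\Gamma_s$ is a function of $(y,z)$ plus a function of $\lambda$, so
\[
\Gamma_s(y,z,\lambda')+\Gamma_s(y',z',\lambda)=\Gamma_s(y,z,\lambda)+\Gamma_s(y',z',\lambda')\le2RM .
\]
By (\ref{eq:Gamma}), the second term on the left is at least $-RM$. Hence $\Gamma_s(y,z,\lambda')\le3RM$, and another use of (\ref{eq:Gamma}) gives (\ref{eq:cross}).\qed

\subsection{Proof of Lemma~\ref{lem:tracker}}

The claim is trivial if $S_1$ is a point. Otherwise we work in its affine hull, so we may assume that $S_1$ has positive volume. The sets $\tilde S_t=(1-\frac1n)S_t+\frac1nS_1$ decrease, lie in $S_1$, and have volume at least $n^{-d}\operatorname{vol}S_1$.

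Let $\sigma_t$ be the support function of $\tilde S_t$. Its Steiner point is $s_t=d\,\mathbb E[\theta\,\sigma_t(\theta)]$, with $\theta$ uniform on the unit sphere, and it belongs to $\tilde S_t$. As in \citet{Bubeck}, the monotonicity of $\sigma_t$ gives
\[
\sum_t\|s_{t+1}-s_t\|\le d\sum_t\mathbb E[\sigma_t(\theta)-\sigma_{t+1}(\theta)]\le d .
\]

Put $\beta=\log(en)$. At time $1$, and whenever the current point is not in $\tilde S_t$, move to the barycenter of the measure $e^{-\beta\|y-s_t\|}\,dy$ on $\tilde S_t$. Let $W_t$ be the mass of this measure. In polar coordinates around $s_t$, the radius given the direction has a Gamma law of shape $d$ and rate $\beta$, truncated from above. So the barycenter is within $d/\beta$ of $s_t$.

A half-space containing the barycenter of a log-concave probability density has mass at least $1/e$ \citep[Lemma~5.12]{LV}. If $t<t'$ are consecutive times at which a point is chosen, some such half-space for time $t$ misses $\tilde S_{t'}$. Therefore
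\[
W_{t'}\le(1-1/e)\,e^{\beta\|s_{t'}-s_t\|}\,W_t .
\]
We also have $e^{-\beta}n^{-d}\le W_t/\operatorname{vol}S_1\le1$. The number $K$ of changes thus satisfies $0.45K\le\beta+d\log n+\beta d\le3d\beta$, so $K\le7d\beta$. The total movement is at most $d+2Kd/\beta\le15d^2$.\qed

\subsection{Proof of Lemma~\ref{lem:block}}

\paragraph{Step 1: the shape of $U$.} The pairs used in rounds $n/2\le t<n$ lie in $\Ccal_{n/2}$. By (\ref{eq:cross}) and the convexity of $\Delta(\cdot,\lambda)$,
\begin{equation}\label{eq:inU}
\Delta(\bar z,\lambda)\le8RM/n\le h/2\qquad\text{for all }(z,\lambda)\in\Ccal_n .
\end{equation}
All these prices therefore lie in $U$. Since $h>\rho(C_0GM/n)$, we have $\alpha(h)<h^2n/(C_0GM)$. Every point of $U$ is within $2\alpha(h)/L$ of the line through the longest chord. Hence $\|(\mu-\mu')_\perp\|\le w$ for all $\mu,\mu'\in U$, and
\begin{equation}\label{eq:N}
(\mu-\mu')^\top q\le N(q)\defin L|u^\top q|+w\|q\|\qquad(q\in\Real^m).
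\end{equation}
It also follows that $\Ccal_n$ has diameter at most $1$ in the norm (\ref{eq:norm}). By Lemma~\ref{lem:tracker} with $d=2m$, the pair changes $K\le14m\log(en)$ times and moves by at most $60m^2$ in total.

\paragraph{Step 2: comparators.} Divide the block into the $K+1$ \emph{epochs} on which the pair is constant. Consider an epoch $I$ with pair $(z,\lambda)$ and last round $s$. There is $(z',\lambda')\in\Ccal_s$ with $\|z-z'\|\le G/n$ and $\|\lambda-\lambda'\|\le2R/n$. For $t\in I$, take $y_t$ from a witness for $(z',\lambda')$ at time $s$, and put $P_t=\sum_{i\in I,\,i\le t}(\eb_i(y_i)-z)$. Using $|I|\le n$, $G\le M$ and (\ref{eq:cross}), we get
\begin{equation}\label{eq:comp}
\|P_t\|\le3M,\qquad\sum_{t\in I}\ell_t(y_t,\lambda)\le6RM,\qquad\sum_{t\in I}\ell_t(y_t,\lambda^\circ)\le4RM .
\end{equation}

\paragraph{Step 3: the potential.} From now on, number the rounds of the block from $1$. Let $Q_t$ be the error after round $t$, with $Q_0=0$. Put
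\[
D_t=Q_t-P_t,\qquad\delta_t=\eb_t(\hat x_t)-\eb_t(y_t),\qquad D_t^-=D_t-\delta_t .
\]
Then $D_t^-=Q_{t-1}$ in the first round of an epoch, and $D_t^-=D_{t-1}$ in the other rounds. Both $D_t$ and $D_t^-$ are within $4M$ of $Q_{t-1}$, and $\|\delta_t\|\le G$.

Let $\Phi_t^-$ be $\Phi_t$ with $V_{t-1}$ in place of $V_t$. The logarithms of these functions are $1/(4M)$-Lipschitz. At a change of epoch, the jump from $D_{t-1}$ to $Q_{t-1}$ costs at most a factor $e$, which the increase of $k_t$ cancels. Thus
\[
\Phi_1^-(D_1^-)\le RM/n,\qquad\Phi_t^-(D_t^-)\le\Phi_{t-1}(D_{t-1})\quad(t\ge2).
\]

If $V_t(Q_{t-1})<4$, then $\ell_t(\hat x_t,\lambda_t)=0$ and $\Phi_t(D_t)\le eRM/n$. Otherwise, the choice of $\hat x_t$ gives
\[
\nabla\Phi_t(Q_{t-1})^\top\delta_t\le\ell_t(y_t,\lambda_t)-\ell_t(\hat x_t,\lambda_t).
\]
In that case, the convexity of $v\mapsto v^{a/(4M)}$ and Lemma~\ref{lem:potential} give
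\[
\Phi_t(D_t)-\Phi_t^-(D_t^-)\le\theta'\,\nabla\Phi_t(Q_{t-1})^\top\delta_t,\qquad
\theta'=\theta\Big(\frac{V_t(D_t)}{V_t(Q_{t-1})}\Big)^{a/(4M)-1}.
\]
Here $\theta'\in[0.85/e,\,1.15e]\subset[1/4,4]$. Reduced costs are nonnegative, so in both cases
\[
\Phi_t(D_t)-\Phi_t^-(D_t^-)\le4\ell_t(y_t,\lambda_t)-\tfrac14\ell_t(\hat x_t,\lambda_t)+eRM/n .
\]
Summing and using (\ref{eq:comp}), we obtain for every $t$
\begin{equation}\label{eq:sum}
\Phi_t(D_t)+\frac14\sum_{i\le t}\ell_i(\hat x_i,\lambda_i)\le28(K+1)RM .
\end{equation}

\paragraph{Step 4: the size of the error.} By (\ref{eq:sum}) and $\|Q_t-D_t\|\le4M$,
\[
a\log(2V_t(Q_t))\le a\log8+4M\big[1+K+\log(28n(K+1))\big]\le3a+CmM\log(en).
\]
We insert this in (\ref{eq:level}), and use $w\le L\le6R$ and (\ref{eq:wa}). This gives
\begin{equation}\label{eq:NQ}
N(Q_t)\le22\sqrt{LwGMn}+C'mRM\log(en)\le\Big(\frac{44}{\sqrt{C_0}}+\frac{C'}{C_0}\Big)nh\le\frac{nh}4 .
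\end{equation}
The last step fixes $C_0$, which is possible because $C'$ does not depend on it.

\paragraph{Step 5: reduced costs.} We have the identity
\[
\ell_t(\hat x_t,\lambda^\circ)=\ell_t(\hat x_t,\lambda_t)+\ell_t(y_t,\lambda^\circ)-\ell_t(y_t,\lambda_t)+(\lambda^\circ-\lambda_t)^\top\delta_t .
\]
Sum it over the block, using (\ref{eq:comp}), (\ref{eq:sum}) and $\|\lambda^\circ-\lambda_t\|\le2R$:
\[
\sum_t\ell_t(\hat x_t,\lambda^\circ)\le122(K+1)RM+\sum_t(\lambda^\circ-\lambda_t)^\top(Q_t-Q_{t-1}).
\]
Let $n'$ be the number of rounds played. By summation by parts, the last sum equals
\[
(\lambda^\circ-\lambda_{n'})^\top Q_{n'}+\sum_{t<n'}(\lambda_{t+1}-\lambda_t)^\top Q_t .
\]
Every pair satisfies $\lambda^\top q\le\sqrt3\,|(z,\lambda)|\,N(q)$. By (\ref{eq:N}), (\ref{eq:NQ}) and the movement bound, the last display is at most $(1+60\sqrt3\,m^2)nh/4$. Since $(K+1)RM\le nh$, the first claim follows.

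\paragraph{Step 6: the penalty.} Let $v=2Q/n$, so that $\|v\|\le2G$ and $N(v)\le h/2$. Take $\mu\in\partial\Ecal(\bar z+v)$. Then $\|\mu\|\le3R$, and
\[
\Delta(\bar z+v,\lambda^\circ)=\Delta(\bar z,\lambda^\circ)+\big[(\mu-\lambda^\circ)^\top v-\Delta(\bar z,\mu)\big].
\]
The first term is at most $h/2$ by (\ref{eq:inU}). If $\Delta(\bar z,\mu)\le h$, then $\mu\in U$ and the bracket is at most $h/2$ by (\ref{eq:N}). Otherwise let $\eta=h/(2\Delta(\bar z,\mu))<1$. By convexity and (\ref{eq:inU}), $\lambda^\circ+\eta(\mu-\lambda^\circ)\in U$. Hence $(\mu-\lambda^\circ)^\top v\le h/(2\eta)=\Delta(\bar z,\mu)$, and the bracket is nonpositive.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{One run.} Define
\[
B(M,T)\defin m^2\sum_{0\le j\le\log_2T}2^j\rho(GM/2^j)+m^3RM\log^2(eT).
\]
Suppose that a run with guess $M$ plays $T$ rounds, and regard these rounds as a complete instance. We show that
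\begin{equation}\label{eq:run}
T\big(\Pcal^\star-\Pcal(\hat x)\big)\le C\,B(M,T),
\end{equation}
whether or not the guess is correct.

Fix $(z^\circ,\lambda^\circ)\in\Ccal_T$, and let $J=\lfloor\log_2T\rfloor$. Write $\bar z_j,h_j,Q_j$ for the quantities of the block with $n=2^j$. Round $1$ has $\ell_1(\hat x_1,\lambda^\circ)\le2RG$. Let $\tilde\eb\in\Bcal$ be the player's average residual with $\eb_1(\hat x_1)$ replaced by $z_1$. The function $\Delta(\cdot,\lambda^\circ)$ is $2R$-Lipschitz on $\Bcal$, so this replacement changes $T\Delta(\cdot,\lambda^\circ)$ by at most $2RG$. Now
\[
T\tilde\eb=\sum_{j=1}^J2^{j-1}\Big(\bar z_j+\frac{Q_j}{2^{j-1}}\Big)+\sum_{t=2^J}^Tz_t ,
\]
and the weights add up to $T$. The last sum has at most $2^J$ terms. Each of them has $\Delta(z_t,\lambda^\circ)\le4RM/2^J$ by (\ref{eq:cross}). Convexity, Lemma~\ref{lem:block} and (\ref{eq:gap}) therefore give
\[
T\big(\Pcal^\star-\Pcal(\hat x)\big)\le8RM+Cm^2\sum_{j=1}^J2^jh_j .
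\]
Together with (\ref{eq:growth}), this proves (\ref{eq:run}).

\paragraph{Restarts.} Let $x^\star$ be an $M$-paced optimum. Every sequence is $GT$-paced, so we may assume $M\le GT$. The sum of $\eb_t(x_t^\star)-z^\star$ over any interval has norm at most $2M$. By (\ref{eq:Gamma}), in a run with guess at least $2M$, the restriction of $x^\star$ is always a witness for $(z^\star,\lambda^\star)$. Such a run never stops. Hence all guesses are at most $8M$, and there are $O(\log(eT))$ runs.

For a run $I$, let $\Pcal_I$ and $\Pcal_I^\star$ be the objective and optimum of the instance restricted to $I$. Convexity gives $T\Pcal(\hat x)\ge\sum_I|I|\Pcal_I(\hat x)$. Since $\Ecal$ is $R$-Lipschitz on $\Bcal$,
\[
|I|\Pcal_I^\star\ge\sum_{t\in I}f_t(x_t^\star)-|I|\Ecal(z^\star)-2RM .
\]
So $T(\Pcal^\star-\Pcal(\hat x))$ is at most $CRM\log(eT)$ plus the sum of the bounds (\ref{eq:run}) over the runs. By (\ref{eq:growth}), dividing the guess by $4$ at least halves $B$. The values of $B$ therefore add up to at most $2B(8M,T)\le256B(M,T)$. This proves (a). The upper bound in (b) follows from $2^j\rho(GM/2^j)\le16T\rho(GM/T)$.

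\paragraph{Lower bound, first term.} Since $\Pcal$ is concave, replacing a randomized player by its mean actions does not increase the expected regret on any fixed instance. It is thus enough to consider deterministic players.

Let $H>0$ satisfy $H^2\le\alpha(H)\,GM/(2600T)$. Apply Lemma~\ref{lem:geometry} to a triangle of area $\alpha_0>\frac{2520}{2600}\alpha(H)$. Then $(Ta_1)(Ta_2)<GMT/120$, so Lemma~\ref{lem:adversary} applies with $Ta_1$ and $Ta_2$. On the resulting instance, $\Pcal=\lambda_0^\top\bar\eb-\Ecal(\bar\eb)$, which is largest at $\bar\eb=z_0$. The $M$-paced sequence is therefore optimal, and the player's regret is $\Delta(\bar\eb,\lambda_0)\ge H/4$. Taking the supremum over $H$ and using (\ref{eq:growth}) gives $\Rcal_T(M)\ge c\rho(GM/T)$.

\paragraph{Lower bound, second term.} This is a spend-or-save construction of the usual kind \citep[see][]{B25}. Take a nearly extremal pair of points in the definition of $R$, and cut the segment between them into four equal parts. This gives $z_\pm$ and $\lambda_\pm\in\partial\Ecal(z_\pm)$ with $\|z_+-z_-\|\le G/4$ and $\|\lambda_+-\lambda_-\|\ge R/5$. Let $z_0$ and $\lambda_0$ be the midpoints. Let $v$ have length $G/8$ and the direction of $\lambda_+-\lambda_-$, and let $k=\lfloor M/G\rfloor$.

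In the first $k$ rounds, take $\Xcal_t=[-1,1]$, $\eb_t(x)=z_0+xv$ and $f_t=\lambda_0^\top\eb_t$. Choose a sign $\sigma$ with $\sigma\sum_{t\le k}\hat x_t\ge0$. Put $g=z_0-\sigma v-z_\sigma$, so that $\|g\|\le G/4$. Every later round has a single action, with reward $0$ and residual $z_\sigma-kg/(T-k)$. All residuals are within $G/2$ of $z_0$.

The sequence that plays $-\sigma$ is $M$-paced, has average residual $z_\sigma$, and consists of best responses to $\lambda_\sigma$. By (\ref{eq:gap}) it is optimal, and $\Dcal(\lambda_\sigma)=\Pcal^\star$. Hence
\[
T\big(\Pcal^\star-\Pcal(\hat x)\big)\ge\sum_{t\le k}\ell_t(\hat x_t,\lambda_\sigma)=\frac{G\|\lambda_+-\lambda_-\|}{16}\sum_{t\le k}(1+\sigma\hat x_t)\ge\frac{RM}{160}.
\]
The larger of the two lower bounds is at least their average, which completes the proof.\qed

\subsection{Proof of Corollary~\ref{cor:power}}

Since $\alpha$ is bounded, $\alpha(h)=O(h^\nu)$ holds for all $h>0$. Thus $\rho(s)=O(s^{1/(2-\nu)})$ for all $s$, with a matching lower bound for small $s$. As $1/(2-\nu)<1$, the sum in Theorem~\ref{thm:main}(a) is dominated by an increasing geometric series. For $M\le GT^{1-\varepsilon}$, the term $M\log^2(eT)/T$ is of lower order. The lower bound is Theorem~\ref{thm:main}(b).\qed

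\subsection{Proof of Theorem~\ref{thm:product}}

Necessity is Lemma~\ref{lem:adversary} with $z_0=\lambda_0=0$ and the first two coordinate vectors.

For sufficiency, let $u$ be the first coordinate vector and $a=\tau_1/6\ge40M$. Let $Q_t$ be the player's cumulative residual, and let $\hat x_t$ minimize $\nabla V_t(Q_{t-1})^\top\eb_t(x)$. Let $y$ be the paced sequence, and put $D_t=Q_t-\sum_{i\le t}\eb_i(y_i)$.

If $V_t(Q_{t-1})\ge4$, Lemma~\ref{lem:potential} gives $V_t(D_t)\le V_{t-1}(D_{t-1})$. Otherwise $V_t(D_t)\le4e^{0.1}$. Since $V_0(0)=2$, induction gives $V_T(D_T)\le4e^{0.1}$, and so $V_T(Q_T)\le4e^{0.2}$. By (\ref{eq:level}), $|u^\top Q_T|\le3a\le\tau_1$ and $\|Q_T\|\le\tau_1/2+96GMT/\tau_1\le\tau_2$.\qed

\section{Appendix: Technical lemmas}
\renewcommand{\thelemma}{\Alph{lemma}}
\setcounter{lemma}{0}

\begin{lemma}\label{lem:box}
Let $S^2=\sum_{i<j}r_i^2r_j^2$. The largest triangle in a box with sides $r_1,\dots,r_m$ has area between $S/\sqrt8$ and $S/2$.
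\end{lemma}
\begin{proof}
The squared area of a triangle is the sum of the squared areas of its projections on the coordinate planes, and each projection has area at most $r_ir_j/2$. For the lower bound, split the coordinates into two groups uniformly at random. The diagonals of the two corresponding faces at a common vertex span a right triangle whose expected squared area is $S^2/8$.
\end{proof}

\begin{lemma}\label{lem:table}
The function $\alpha$ has the orders listed in Table~\ref{tab}.
\end{lemma}
\begin{proof}
In the first row, $\partial_h\Ecal(z)\subseteq\Lambda=\partial\Ecal(0)$, so $\alpha(h)=\alpha_\Lambda$. The second row is the case $\Lambda=\prod_i[0,r_i]$, and Lemma~\ref{lem:box} applies.

In the third row, $\Lambda$ is the unit ball and $\Ecal^*(\lambda)=\|\lambda\|$ on it. Write $z=\zeta u$ with $\zeta\ge0$ and $\|u\|=1$. For $\lambda\in\Lambda$,
\[
\Delta(z,\lambda)=[\zeta-1]_++\|\lambda\|-\zeta u^\top\lambda\ge\|\lambda\|-|u^\top\lambda|\ge\|\lambda_\perp\|^2/2 .
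\]
So $\partial_h\Ecal(z)$ lies in a cylinder of length $2$ and radius $\sqrt{2h}$, and $\alpha(h)=O(\sqrt h)$. Conversely, $\partial_h\Ecal(u)$ contains $0$, $u$ and a unit vector $\lambda$ with $u^\top\lambda=1-h$. These points span an area of at least $\sqrt h/2$.

For the last row, let $1<p\le2$ and $1/p+1/q=1$. The conjugate of $\mathcal H_p$ is $|\lambda|^q/q$ on $[-1,1]$. Since $q\ge2$, Clarkson's inequality gives $|\frac{\lambda+\mu}2|^q+|\frac{\lambda-\mu}2|^q\le\frac12(|\lambda|^q+|\mu|^q)$. Every interval $\partial_h\mathcal H_p(t)$ therefore has length at most $2\min\{1,(qh)^{1/q}\}$, with equality at $t=0$. The largest length is thus of order $h^{1-1/p}$, and this also holds for $p=1$. Finally,
\[
\prod_i\partial_{h/m}\mathcal H_{p_i}(z_i)\subseteq\partial_h\Ecal(z)\subseteq\prod_i\partial_h\mathcal H_{p_i}(z_i),
\]
and Lemma~\ref{lem:box} concludes the proof.
\end{proof}

\end{document}
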